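\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\Gamma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\MAX}{\operatorname{MAX}}

\title{\textsc{Refining the Compromise Core:\\ A Classification under Anonymity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For marriage markets with incomplete preferences, Kuvalekar showed that the compromise core is the most permissive refinement of the weak core that satisfies three axioms. I determine \emph{all} the refinements that satisfy these axioms, are defined on every market, and are anonymous: a choice among three matchings depends only on how many men and women hold each nonempty ranking of them. Those that also satisfy Sen's expansion axiom form an explicit family of ``weighted compromise cores''. All of these are externally stable, and all but one are strictly finer than the compromise core. Strengthening anonymity to a proportionality axiom leaves the compromise core as the \emph{only} member of the family. Without anonymity, it is coNP-complete to decide whether given choices from triples are consistent with the three axioms.
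\end{abstract}

\section{Introduction}

Participants in a matching market are often unable to rank all their options: one college is closer to home, another teaches a better subject. Many matchings may then be weakly stable, and a designer needs a principled way to discard some of them. Kuvalekar (2023) proposes the \emph{compromise core}. Say that one matching dominates another if some agent prefers the first and no agent prefers the second. The compromise core discards $x$ when some $y$ dominates both $x$ and everything that $x$ dominates.

Kuvalekar's main theorem says that this is the most permissive refinement satisfying three axioms, called IM, EB and ET. This is an upper bound. Which other refinements satisfy the axioms? How selective can they be? What singles out the compromise core? Kuvalekar himself proposes further refinement as a goal, and notes that the obvious approach may sacrifice external stability, the property that every discarded matching is dominated by a retained one. The following variant of his Example 2 suggests another approach.

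\begin{example}\label{ex}
There are three men and three women, and everyone prefers any partner to being single. Each man prefers $w_2$ to $w_3$, and $w_1$ prefers $m_1$ to $m_3$. There are no other comparisons. The weak core consists of the six perfect matchings. Write $ijk$ for the one that gives $w_1,w_2,w_3$ the partners $m_i,m_j,m_k$. The dominance relation $\rhd$ is
\[
312\rhd231\rhd123\rhd312,\qquad 132\rhd213\rhd321,\qquad 132\rhd312,\qquad 123\rhd321 .
\]
Two agents strictly support $123\rhd312$. Each of the other six comparisons has one strict supporter.
\end{example}

The compromise core discards only $321$. It keeps $231$ because $231$ has a \emph{defence} against $312$: it dominates $123$, and $312$ does not. Suppose that we disregard a defence $y\rhd x\rhd z$ whenever $x\rhd z$ has a single supporter while $z\rhd y$ holds with at least two. Then $231$ is discarded as well. In general, disregarding defences can leave nothing to choose. This particular rule, however, is nonempty and externally stable in every market, and it satisfies IM, EB and ET.

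My main result, Theorem~\ref{thm:main}, identifies exactly which defences can be disregarded. It concerns refinements that are defined on every market and are anonymous, meaning that a choice among three matchings depends only on the numbers of men and women holding each nonempty ranking of the three. Under IM, EB and ET, such a refinement can disregard a defence $y\rhd x\rhd z$ only if $z\rhd y$. Moreover, the possible levels of support must split into a ``light'' class and a ``heavy'' class, so that in every disregarded defence $x\rhd z$ is light and $z\rhd y$ is heavy. There are no further restrictions on the disregarded defences.

This classification has two consequences for refinements that also satisfy Sen's expansion axiom. First, it gives all the \emph{least} permissive ones (Corollary~\ref{cor:min}). The rule above is among them. Second, if only the proportions of agents holding each nonempty ranking matter, then the compromise core is the \emph{unique} refinement satisfying the axioms (Theorem~\ref{thm:unique}). Finally, I show that without anonymity there is no efficiently checkable analogue of the classification, unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:hard}). All proofs are in the Appendix.

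\section{Model}

A \emph{market} consists of disjoint finite sets $M$ of men and $W$ of women and, for each agent $i$, a strict partial order $\succ_i$ on the agents of the other side together with $i$, who stands for being single. I denote matchings by $x,y,z$, write $x(i)$ for the partner of $i$, and abbreviate $x(i)\succ_i y(i)$ to $x\succ_i y$.

A matching $x$ is \emph{weakly stable} if no agent has $i\succ_i x(i)$ and no man and woman have both $w\succ_m x(m)$ and $m\succ_w x(w)$. These matchings form the \emph{weak core} $\W$. A \emph{menu} is a nonempty subset of $\W$, and a \emph{triple} is a menu with three members. The next definition combines Definitions 5, 7 and 8 of Kuvalekar (2023).

\begin{definition}\label{def:dom}
For $x,y\in\W$, write $x\unrhd y$ if there is a coalition $S$ such that:
\begin{itemize}
\item[(a)] both members of every couple that is in $x$ but not in $y$ belong to $S$;
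\item[(b)] if $i$ is single in $x$ but not in $y$, then $i\in S$ or $y(i)\in S$;
\item[(c)] $x(S)=y(S)$;
\item[(d)] some $i\in S$ has $x\succ_i y$, and no $i\in S$ has $y\succ_i x$.
\end{itemize}
Say that $x$ \emph{dominates} $y$, written $x\rhd y$, if $x\unrhd y$ and not $y\unrhd x$.
\end{definition}

\begin{lemma}\label{lem:pareto}
$x\rhd y$ if and only if some agent has $x\succ_i y$ and no agent has $y\succ_i x$.
\end{lemma}

\begin{remark}
Some comments in Kuvalekar (2023) distinguish dominance from Pareto dominance, which suggests a reading without condition (c). Call a market \emph{full} if $|M|=|W|$ and everyone prefers any partner to being single. In a full market all weakly stable matchings are perfect, so (a) alone puts every agent who changes partner in $S$, and Lemma~\ref{lem:pareto} holds with or without (c). Every market constructed in this paper is full. Hence all the results also hold on the domain of full markets, under either reading.
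\end{remark}

A \emph{refinement on a market} assigns a nonempty set $\G(T)\subseteq T$ to each menu $T$ of that market. A \emph{refinement}, without qualification, does so in every market. I write $\G\subseteq\G'$ if $\G(T)\subseteq\G'(T)$ always holds. A refinement is \emph{externally stable} if every member of $T\setminus\G(T)$ is dominated by a member of $\G(T)$. Let $\MAX(T)$ be the set of members of $T$ that no member of $T$ dominates.

\section{Weighted Compromise Cores}

\begin{definition}
A \emph{defence} is an ordered triple $(y,x,z)$ of matchings in $\W$ such that $y\rhd x\rhd z$ but not $y\rhd z$. It is \emph{cyclic} if $z\rhd y$, and \emph{open} otherwise.

Let $D$ be a set of defences and let $x,y\in T$. Say that $y$ \emph{$D$-covers} $x$ in $T$ if $y\rhd x$ and every defence $(y,x,z)$ with $z\in T$ belongs to $D$. Let $\C_D(T)$ be the set of members of $T$ that are not $D$-covered in $T$.
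\end{definition}

Thus $D$ lists the defences that are disregarded. The compromise core is $\C:=\C_\emptyset$, the uncovered set of Miller (1980) for $\rhd$. We always have $\MAX(T)\subseteq\C_D(T)\subseteq\C(T)$, but $\C_D(T)$ may be empty.

Let $\Omega:=\Z_{\ge0}^2\setminus\{(0,0)\}$, and let $|\cdot|$ denote the sum of the two coordinates. When $x\rhd y$, the \emph{weight} $g(x,y)\in\Omega$ records the number of men and the number of women with $x\succ_i y$. The \emph{type} of a cyclic defence $(y,x,z)$ is
\[
\bigl(g(y,x),\,g(x,z),\,g(z,y)\bigr)\in\Omega^3 .
\]

\begin{definition}
A set $R\subseteq\Omega^3$ is \emph{separated} if the set of second coordinates of its members is disjoint from the set of third coordinates of its members. For separated $R$, the \emph{weighted compromise core} $\C_R$ is $\C_D$, where $D$ consists of the cyclic defences whose type lies in $R$.
\end{definition}

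The empty set is separated and gives the compromise core. The rule in the Introduction has $R=\{(p,q,r):|q|=1,\ |r|\ge2\}$.

\begin{proposition}\label{prop:nonempty}
For every separated $R$, the set $\C_R(T)$ is nonempty for every menu $T$, and $\C_R$ is externally stable.
\end{proposition}

\section{Normative Foundations}

I begin with Kuvalekar's axioms. Each is imposed on every menu $T$.

\begin{itemize}
\item[] \textbf{Include the Maximal Element (IM):} $\MAX(T)\subseteq\G(T)$. If $\rhd$ linearly orders $T$, then $\G(T)$ contains only the top element.
\item[] \textbf{Exclude the Bottom (EB):} If $x\in T$ is dominated by a member of $T$ and dominates no member of $T$, then $x\notin\G(T)$.
\item[] \textbf{Expansion from Triples (ET):} If $x,y\in T$ and $x\notin\G(\{x,y,z\})$ for every $z\in T$, including $z\in\{x,y\}$, then $x\notin\G(T)$.
\end{itemize}

Keeping track of the disregarded defences in Kuvalekar's proof gives the following form of his theorem.

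\begin{proposition}\label{prop:sandwich}
A refinement $\G$ on a market satisfies IM, EB and ET if and only if there is a set $D$ of defences such that, for every menu $T$,
\begin{equation}\label{eq:sandwich}
\MAX(T)\subseteq\G(T)\subseteq\C_D(T),\qquad\text{and}\qquad \G(T)=\C_D(T)\ \text{ if } |T|\le3 .
\end{equation}
In that case $D$ equals $D_\G$, the set of defences $(y,x,z)$ with $x\notin\G(\{y,x,z\})$.
\end{proposition}

Proposition~\ref{prop:sandwich} does not say which sets $D$ occur, that is, which ones leave $\C_D$ nonempty. This is the substantive question, and I answer it under an axiom that links different markets.

The \emph{view} of agent $i$ on a menu $T$ is the strict partial order $\{(x,y)\in T^2:x\succ_i y\}$. For a nonempty strict partial order $P$ on $T$, let $n_T(P)\in\Z_{\ge0}^2$ record the number of men and the number of women whose view is $P$. In AN and PR below, $T$ and $T'$ are triples, possibly from different markets, $\phi:T\to T'$ is a bijection, and $\phi P$ is the image of $P$.

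\begin{itemize}
\item[] \textbf{Anonymity (AN):} If $n_{T'}(\phi P)=n_T(P)$ for every nonempty $P$, then $\G(T')=\phi(\G(T))$.

A choice among three matchings may use only the agents' comparisons of those three. Names do not matter, and neither do agents who make no comparison. The numbers of supporters may matter, and men may be treated differently from women.

\item[] \textbf{Proportionality (PR):} If there is a positive integer $k$ with $|n_{T'}(\phi P)|=k\,|n_T(P)|$ for every nonempty $P$, then $\G(T')=\phi(\G(T))$.

This strengthens AN. The two sides count equally, and the scale of the market is irrelevant.

\item[] \textbf{Expansion (EX):} $\G(T_1)\cap\G(T_2)\subseteq\G(T_1\cup T_2)$ for any two menus of one market.

This is condition $\gamma$ of Sen (1971).
\end{itemize}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] A refinement $\G$ satisfies IM, EB, ET and AN if and only if there is a separated $R\subseteq\Omega^3$ such that, for every menu $T$ of every market,
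\[
\MAX(T)\subseteq\G(T)\subseteq\C_R(T),\qquad\text{and}\qquad \G(T)=\C_R(T)\ \text{ if } |T|\le3 .
\]
The set $R$ is determined by $\G$.
\item[(ii)] The refinements satisfying IM, EB, ET, AN and EX are exactly the weighted compromise cores. In particular, all of them are externally stable.
\end{itemize}
\end{theorem}

The necessity of separation rests on two constructions. If an open defence is ever disregarded, three copies of the agents can be arranged to give a menu of six matchings from which ET rejects everything. If one weight is used in both the second and the third coordinate, the same happens on a menu of ten matchings. Theorem~\ref{thm:main} then turns Kuvalekar's upper bound into an exact characterization.

\begin{theorem}\label{thm:unique}
The compromise core is the only refinement satisfying IM, EB, ET, EX and PR. None of the five axioms can be omitted.
\end{theorem}

The axioms do not require choices to depend on $\rhd$ alone, nor do they require that all members of a dominance cycle of length three be chosen. Both properties are conclusions.

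\subsection{The least permissive refinements}

Let $H$ be a nonempty proper subset of $\Omega$, to be read as the set of heavy weights. Define
\[
R^H:=\Omega\times(\Omega\setminus H)\times H,\qquad \C^H:=\C_{R^H}.
\]

\begin{corollary}\label{cor:min}
Among the refinements satisfying IM, EB, ET, AN and EX, the minimal ones under inclusion are exactly the $\C^H$, and every refinement in this class contains one of them. Different sets $H$ give different refinements, and $\C^H\subsetneq\C$ for every $H$.
\end{corollary}

The class therefore has one largest member and a continuum of minimal members. Natural choices of $H$ are the quotas $\{\omega:|\omega|\ge k\}$ with $k\ge2$. Example~\ref{ex} uses $k=2$, and shows that the inclusion $\C^H(T)\subseteq\C(T)$ can be strict when $T$ is the whole weak core.

\subsection{The role of anonymity}

Separation is easy to check. Could a similarly simple condition describe the sets $D$ in Proposition~\ref{prop:sandwich} when AN is dropped? Unless $\mathrm P=\mathrm{NP}$, no condition that can be checked in polynomial time does so.

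\begin{proposition}\label{prop:hard}
The following problem is coNP-complete. The input is a market, an explicit list $X$ of weakly stable matchings, and a nonempty choice from each menu $T\subseteq X$ with $|T|\le3$. The question is whether some refinement on that market makes these choices and satisfies IM, EB and ET.
\end{proposition}

\section{Related Literature}

The model, the compromise core and the axioms IM, EB and ET are due to Kuvalekar (2023). His Theorem 1 follows from Propositions~\ref{prop:nonempty} and~\ref{prop:sandwich}, because $\C_D\subseteq\C_\emptyset$. His Proposition 6, on external stability, follows from the case $R=\emptyset$ of Proposition~\ref{prop:nonempty}.

Uncovered sets go back to Fishburn (1977) and Miller (1980). Peris and Subiza (1999) and Duggan (2013) study them when the underlying relation has ties. For tournaments, Moulin (1986) shows that the uncovered set is the finest neutral, Condorcet-consistent solution satisfying expansion. The passage from triples to larger menus in Theorem~\ref{thm:main}(ii) is his argument. Lombardi (2008) characterizes the choice functions that are uncovered sets of tournaments. Brandt and Dong (2022) allow ties, and characterize several uncovered sets, including the variant used here, through quasi-transitive local rationalizability and further axioms. These characterizations identify an uncovered set or place it at the bottom of a class of rules. Theorem~\ref{thm:main} instead classifies a family of rules lying \emph{inside} the uncovered set. There is no conflict with Moulin's theorem, since anonymous rules may use the numbers of supporters.

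Other work uses the strength of wins. The weighted covering of Dutta and Laslier (1999) makes covering harder, and so enlarges the uncovered set. Split Cycle (Holliday and Pacuit, 2023) uses margins and satisfies expansion, but examines cycles of every length. Laffond and Lain\'e (1994) weaken covering in unweighted tournaments and find that the resulting sets may be empty. Finally, building a relation by assigning separate agents to separate comparisons, as I do in the Appendix, is an idea of McGarvey (1953).

\section{Conclusion}

Under anonymity and expansion, the three axioms behind the compromise core leave the designer one decision, the choice of a separated set of cycle types. Every such choice preserves nonemptiness and external stability, and only the empty set is compatible with proportionality. Within this class, therefore, a designer can be more selective than the compromise core precisely by letting absolute numbers of agents, or their sides, matter. I have not addressed Kuvalekar's questions about computing a selected matching from the preferences, or about strategy-proofness.

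\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brandt, F. and C. Dong (2022). On locally rationalizable social choice functions. arXiv:2204.05062.
\item Duggan, J. (2013). Uncovered sets. \emph{Social Choice and Welfare} 41.
\item Dutta, B. and J.-F. Laslier (1999). Comparison functions and choice correspondences. \emph{Social Choice and Welfare} 16.
\item Fishburn, P. C. (1977). Condorcet social choice functions. \emph{SIAM Journal on Applied Mathematics} 33.
\item Holliday, W. H. and E. Pacuit (2023). Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. \emph{Public Choice} 197.
\item Kuvalekar, A. (2023). Matching with incomplete preferences. arXiv:2212.02613, version of October 2023.
\item Laffond, G. and J. Lain\'e (1994). Weak covering relations. \emph{Theory and Decision} 37.
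\item Lombardi, M. (2008). Uncovered set choice rules. \emph{Social Choice and Welfare} 31.
\item McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica} 21.
\item Miller, N. R. (1980). A new solution set for tournaments and majority voting. \emph{American Journal of Political Science} 24.
\item Moulin, H. (1986). Choosing from a tournament. \emph{Social Choice and Welfare} 3.
\item Peris, J. E. and B. Subiza (1999). Condorcet choice correspondences for weak tournaments. \emph{Social Choice and Welfare} 16.
\item Sen, A. K. (1971). Choice functions and revealed preference. \emph{Review of Economic Studies} 38.
\end{list}

\appendix
\section{Appendix}

I use three facts that follow directly from the definitions, for any set $D$ of defences.
\begin{itemize}
\item[(F1)] If $y$ $D$-covers $x$ in $T$, it does so in every subset of $T$ containing both. Hence $\C_D$ satisfies EX.
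\item[(F2)] If $(y,x,z)$ is a defence, then $x\notin\C_D(\{y,x,z\})$ if and only if $(y,x,z)\in D$. Indeed, within this triple only $y$ dominates $x$, and $x$ dominates only $z$.
\item[(F3)] If $\C_D(T)=\emptyset$, then $T$ contains a cycle of distinct matchings, each of which $D$-covers the next in $T$. This holds because $T$ is finite.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:pareto}]
Suppose $x\unrhd y$ through $S$, and let $x(i)\ne y(i)$. If $x(i)\neq i$, then $i\in S$ by (a). If $x(i)=i$, then by (b) either $i\in S$ or $y(i)\in S$. In the latter case $i\in y(S)=x(S)$, so again $i=x(i)\in S$. Thus $S$ contains every agent whose partner changes. By (d), some agent prefers $x$ and no agent prefers $y$. Conversely, this condition gives $x\unrhd y$ with $S=M\cup W$. The condition is asymmetric, so $\unrhd$ equals $\rhd$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonempty}]
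Let $D$ be the set of cyclic defences with type in $R$. Let $x_0,\dots,x_n\in T$ be a sequence in which each term $D$-covers the next in $T$. I show, by induction on $j-i$, that
\begin{equation}\label{eq:chain}
x_i\rhd x_j\qquad\text{whenever } i<j .
\end{equation}
This is clear for $j-i=1$. Let $j-i\ge2$. By induction, $x_{i+1}\rhd x_j$ and $x_i\rhd x_{j-1}$. Suppose that $x_i$ does not dominate $x_j$.

Then $(x_i,x_{i+1},x_j)$ is a defence, and it lies in $D$ because $x_i$ $D$-covers $x_{i+1}$. So $x_j\rhd x_i$, and $g(x_j,x_i)$ is the \emph{third} coordinate of a member of $R$.

Now $x_{j-1}\rhd x_j\rhd x_i\rhd x_{j-1}$, so $(x_{j-1},x_j,x_i)$ is a defence. It lies in $D$ because $x_{j-1}$ $D$-covers $x_j$. So $g(x_j,x_i)$ is the \emph{second} coordinate of a member of $R$. This contradicts separation and proves \eqref{eq:chain}.

Since $\rhd$ is irreflexive, \eqref{eq:chain} shows that such a sequence has no repeated term. Start from any $x\in T$, and move to a matching that $D$-covers the current one for as long as possible. The process stops at some $y\in\C_R(T)$. If $x\notin\C_R(T)$, then $y\rhd x$ by \eqref{eq:chain}.
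\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Let $\G$ satisfy the three axioms and put $D=D_\G$. By IM, $\MAX(T)\subseteq\G(T)$. Suppose $y$ $D$-covers $x$ in $T$, and let $z\in T$. Then $x\notin\G(\{x,y,z\})$: this follows from EB if $x$ does not dominate $z$, from IM if both $x$ and $y$ dominate $z$, and from $(y,x,z)\in D$ otherwise. By ET, $x\notin\G(T)$. So $\G(T)\subseteq\C_D(T)$.

Next let $|T|\le3$ and $x\in\C_D(T)$. If $x\in\MAX(T)$, then $x\in\G(T)$. Otherwise some $y\in T$ dominates $x$, and there is a defence $(y,x,z)\notin D$ with $z\in T$. Then $T=\{y,x,z\}$, and $x\in\G(T)$ by the definition of $D_\G$. This proves \eqref{eq:sandwich}.

Conversely, assume \eqref{eq:sandwich} for some $D$. Then $D=D_\G$ by (F2). In a linearly ordered menu the top element $D$-covers every other element. A matching that dominates nothing in $T$ is $D$-covered by any member of $T$ that dominates it. So IM and EB hold. For ET, suppose $x\notin\G(\{x,y,z\})$ for all $z\in T$. Taking $z=x$ gives $y\rhd x$. Every defence $(y,x,z)$ with $z\in T$ lies in $D_\G=D$. So $y$ $D$-covers $x$ in $T$, and $x\notin\G(T)$.
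\end{proof}

The next lemma supplies all the markets needed below.

\begin{lemma}\label{lem:real}
Let $P_1,\dots,P_s$ and $Q_1,\dots,Q_t$ be strict partial orders on a finite nonempty set $X$. Then $X$ can be identified with a menu of a full market in which $s$ of the men have the views $P_1,\dots,P_s$, $t$ of the women have the views $Q_1,\dots,Q_t$, and all other agents have the empty view. The market has $4\max\{|X|,s,t\}$ agents.

In particular, every asymmetric relation on $X$, with any weights from $\Omega$, is the weighted dominance relation on some menu.
\end{lemma}

\begin{proof}
Let $N=\max\{|X|,s,t\}$ and fix an injection $h:X\to\Z_N$. Take men $m_{e,i}$ and women $w_{e,i}$, for $e\in\{1,2\}$ and $i\in\Z_N$. Identify $x\in X$ with the matching that pairs each $m_{e,i}$ with $w_{e,i+h(x)}$. Every agent has different partners in different members of $X$. We may therefore let $m_{1,i}$ order his partners by $P_i$ for $1\le i\le s$, and let $w_{2,j}$ order her partners by $Q_j$ for $1\le j\le t$. Everyone prefers any member of the other side to being single, and there are no other comparisons.

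A pair blocking a perfect matching would consist of some $m_{1,i}$ and some $w_{2,j}$, since no other agent prefers one partner to another. But $m_{1,i}$ does not prefer $w_{2,j}$ to any woman. So all perfect matchings are weakly stable, and $X$ is a menu.

For the last statement, for each pair $(x,y)$ in the relation, take as many men and women with the view $\{(x,y)\}$ as its weight prescribes, and apply Lemma~\ref{lem:pareto}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\G$ has the form stated in (i). It satisfies IM, EB and ET by Proposition~\ref{prop:sandwich}. By Lemma~\ref{lem:pareto}, the counts $n_T$ determine dominance and the weights on a triple $T$. They therefore determine $\C_R(T)=\G(T)$, so AN holds. By Lemma~\ref{lem:real}, every member of $\Omega^3$ is the type of a cyclic defence. Hence $\G$ determines $R$, by (F2).

Now let $\G$ satisfy IM, EB, ET and AN. In each market, \eqref{eq:sandwich} holds with $D=D_\G$. In particular, $\C_D(T)$ is never empty. Three claims identify $D$.

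\begin{claim}\label{cl:open}
In no market does $D$ contain an open defence.
\end{claim}

Suppose that $(a,b,c)\in D$ is open. So $a\rhd b\rhd c$, and neither of $a,c$ dominates the other. Let $X$ consist of six symbols $y_k,x_k$, with $k\in\Z_3$, and put $B_k=\{y_k,x_k\}$. Define $f_k:B_k\cup B_{k+1}\to\{a,b,c\}$ by
\[
f_k(y_k)=a,\qquad f_k(x_k)=b,\qquad f_k(y_{k+1})=f_k(x_{k+1})=c .
\]
For each agent $i$ of the original market and each $k$, create a $k$th copy of $i$, on the same side, with the view
\[
\{(u,v)\in(B_k\cup B_{k+1})^2: f_k(u)\succ_i f_k(v)\}.
\]
This is a strict partial order on $X$. Realize these views on a menu by Lemma~\ref{lem:real}.

Let $E_k$ consist of the unordered pair $B_k$ and the four pairs with one member in $B_k$ and one in $B_{k+1}$. The sets $E_0,E_1,E_2$ partition the fifteen pairs in $X$, and the $k$th copies compare only pairs in $E_k$. So for $\{u,v\}\in E_k$, we have $u\rhd v$ if and only if $f_k(u)\rhd f_k(v)$. Dominance on $X$ therefore consists exactly of
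\[
y_k\rhd x_k,\qquad x_k\rhd y_{k+1},\qquad x_k\rhd x_{k+1}\qquad(k\in\Z_3).
\]

Let $z\in B_{k+1}$. All three pairs in $\{y_k,x_k,z\}$ belong to $E_k$, so only $k$th copies have nonempty views on this triple. Under $f_k$, their views are those of the original agents on $\{a,b,c\}$. By AN, $(y_k,x_k,z)\in D$. Since $x_k$ dominates nothing else in $X$, it is $D$-covered by $y_k$. Also, $y_{k+1}$ dominates only $x_{k+1}$, which $x_k$ dominates, so $x_k$ $D$-covers $y_{k+1}$. Hence $\C_D(X)=\emptyset$, a contradiction.

\begin{claim}\label{cl:type}
Whether a cyclic defence belongs to $D$ depends only on its type, and not on the market.
\end{claim}

Let $(y,x,z)$ be cyclic. By Lemma~\ref{lem:pareto}, every view on this triple is a subset of $\{(y,x),(x,z),(z,y)\}$. A view containing two of these pairs would, by transitivity, contain the reverse of the third. So every nonempty view is a single pair, and the counts of the three possible views are the three coordinates of the type. The claim follows from AN.

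\medskip
By Claims~\ref{cl:open} and~\ref{cl:type}, there is one set $R\subseteq\Omega^3$ such that, in every market, $D$ is the set of cyclic defences with type in $R$.

\begin{claim}
$R$ is separated.
\end{claim}

Otherwise $R$ contains $(p,q,s)$ and $(p',s,r')$, which need not be distinct. Define a weighted relation on $X=\Z_{10}$ by the table below. An entry is the weight of $u\rhd u+d$. A dash, or a value of $d$ that is not listed, means that $u$ does not dominate $u+d$.
\[
\begin{array}{c|cccccc}
d&1&2&3&4&5&6\\\hline
u\text{ even}&p'&p&q&r'&-&-\\
u\text{ odd}&p&p&r'&-&s&s
\end{array}
\]
The relation is asymmetric. Two opposite comparisons would have differences $5$ and $5$, starting from opposite parities, or differences $4$ and $6$, starting from the same parity. The table contains neither combination. Realize the relation on a menu by Lemma~\ref{lem:real}.

Within $X$, the matchings $0$, $1$ and $2$ dominate, respectively,
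\[
\{1,2,3,4\},\qquad\{2,3,4,6,7\},\qquad\{3,4,5,6\}.
\]
So the defences $(0,1,z)$ in $X$ have $z=6$ or $z=7$. The table gives
\[
g(0,1)=p',\qquad g(1,6)=g(1,7)=s,\qquad g(6,0)=g(7,0)=r'.
\]
Both defences are cyclic of type $(p',s,r')$, so $0$ $D$-covers $1$. The only defence $(1,2,z)$ in $X$ has $z=5$, and
\[
g(1,2)=p,\qquad g(2,5)=q,\qquad g(5,1)=s .
\]
It is cyclic of type $(p,q,s)$, so $1$ $D$-covers $2$. The weighted relation is invariant under $u\mapsto u+2$. Hence every $u$ $D$-covers $u+1$ in $X$, and $\C_D(X)=\emptyset$. This contradiction proves the claim and completes part (i).

\medskip
For (ii), let $R$ be separated. Then $\C_R$ is an externally stable refinement by Proposition~\ref{prop:nonempty}. It satisfies IM, EB, ET and AN by (i), and EX by (F1).

Conversely, let $\G$ satisfy the five axioms and take $R$ from (i). Then $\G\subseteq\C_R$. Let $x\in\C_R(T)$ and $y\in T$. If $y$ does not dominate $x$, put $T_y=\{x,y\}$, so that $x\in\G(T_y)$ by IM. Otherwise there is a defence $(y,x,z)\notin D_\G$ with $z\in T$. Put $T_y=\{y,x,z\}$, so that again $x\in\G(T_y)$. The sets $T_y$ have union $T$, so repeated use of EX gives $x\in\G(T)$. Thus $\G=\C_R$.
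\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The compromise core satisfies IM, EB, ET and EX by Theorem~\ref{thm:main}. A bijection as in PR preserves dominance, by Lemma~\ref{lem:pareto}. So $\C$, like any rule defined from the dominance relation on the menu alone, satisfies PR.

Let $\G$ satisfy the five axioms. Since PR implies AN, we have $\G=\C_R$ for a separated $R$. Suppose $(p,q,r)\in R$. As shown in Claim~\ref{cl:type}, the type of a cyclic defence lists the counts of all nonempty views. Hence PR, Lemma~\ref{lem:real} and (F2) give
\[
\bigl((k|p|,0),\,(k|q|,0),\,(k|r|,0)\bigr)\in R\qquad\text{for every integer }k\ge1 .
\]
The weight $(|q||r|,0)$ is then a second coordinate, for $k=|r|$, and a third coordinate, for $k=|q|$. This contradicts separation. So $R=\emptyset$ and $\G=\C$.

It remains to give, for each axiom, a refinement other than $\C$ that satisfies the other four. The first four rules below use dominance alone, and so satisfy PR. The menus that distinguish them from $\C$ exist by Lemma~\ref{lem:real}.

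\emph{Without IM.} Reject only the matchings that EB requires us to reject. Something is always chosen, since a matching that dominates another member of the menu is chosen, and everything is chosen if there is no such matching. A matching chosen from two menus either dominates a member of one of them or is undominated in both, so EX holds. The hypothesis of ET gives $y\rhd x$ and that $x$ dominates no member of $T$, so ET holds. The rule keeps the middle element of a linearly ordered triple.

\emph{Without EB.} Use Fishburn's uncovered set: reject $x$ if some $y\in T$ dominates $x$ and every member of $T$ that dominates $y$ also dominates $x$. A matching with the fewest dominators in $T$ is chosen. IM is immediate, and EX follows as in (F1). Under the hypothesis of ET we have $y\rhd x$. If some $z\in T$ dominated $y$ but not $x$, then $x$ would be chosen from $\{x,y,z\}$. So $x$ is rejected from $T$, and ET holds. From an open defence $(y,x,z)$ the rule chooses $\{y,z\}$, whereas $\C$ chooses $\{y,x\}$.

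\emph{Without ET.} Choose those $x\in\C(T)$ from which every dominator of $x$ in $T$ can be reached by a chain $x\rhd\cdots$ within $T$. To see that something is chosen, take a strongly connected component of $(T,\rhd)$ with no member dominated from outside it. Within that component, take a matching that dominates the most members of $T$. It reaches all its dominators. It is also uncovered, since a matching covering it would lie in the component and dominate more members of $T$. The rule lies between $\MAX$ and $\C$, so IM and EB hold. Each of the two defining conditions is preserved under unions of menus, so EX holds. From an open defence $(y,x,z)$ the rule chooses only $y$.

\emph{Without EX.} Choose $\MAX(T)$ if $|T|\ge4$ and $\MAX(T)\ne\emptyset$, and choose $\C(T)$ otherwise. IM, EB and ET hold by Proposition~\ref{prop:sandwich}. The rule differs from $\C$ when dominance is a directed path on four matchings.

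\emph{Without PR.} Use $\C_R$ for any nonempty separated $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Let $R$ and $R'$ be separated. If $R\subseteq R'$, then $\C_{R'}\subseteq\C_R$. The converse holds by (F2), because every type is realized. By Theorem~\ref{thm:main}(ii), it is therefore enough to find the maximal separated sets.

Each $R^H$ is separated and nonempty. A nonempty separated $R$ is contained in $R^H$, where $H$ is its set of third coordinates. This $H$ is a proper subset of $\Omega$, since it omits the second coordinates. Finally, $R^H\subseteq R^{H'}$ implies both $H\subseteq H'$ and $\Omega\setminus H\subseteq\Omega\setminus H'$, so $H=H'$. Thus the sets $R^H$ are distinct, they are exactly the maximal separated sets, and every separated set lies in one of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $D$ be the set of defences $(y,x,z)$ within $X$ for which the input rejects $x$ from $\{y,x,z\}$. I first show that the answer is yes if and only if
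\begin{itemize}
\item[(A)] the given choices agree with $\C_D$, and
\item[(B)] $\C_D(T)\ne\emptyset$ for every menu $T\subseteq X$.
\end{itemize}
Both conditions are necessary by Proposition~\ref{prop:sandwich}. By the same proposition, they are sufficient provided that (B) makes $\C_D$ nonempty on \emph{all} menus. If it does not, (F3) and (F1) give a cycle in which each member $D$-covers the next within the set $T_0$ of its members. Suppose that some $z\in T_0$ is not in $X$. No defence in $D$ involves $z$. So whenever a member of the cycle dominates $z$, its predecessor does too. Going backwards from the predecessor of $z$, we reach $z\rhd z$, which is impossible. Hence $T_0\subseteq X$, contrary to (B).

Condition (A) can be checked in polynomial time, and a violation of (B) is certified by a subset of $X$. So the problem is in coNP.

For hardness, take a CNF formula with nonempty clauses $K_1,\dots,K_n$, where $n\ge2$. Let $X$ consist of symbols $s_1,\dots,s_n$, with $s_{n+1}:=s_1$, and one symbol for each occurrence of a literal. Dominance on $X$ has two kinds of arcs:
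\begin{itemize}
\item \emph{main arcs} $s_j\rhd u\rhd s_{j+1}$, for each occurrence $u$ in $K_j$;
\item \emph{conflict arcs} $u\rhd v$, for complementary occurrences $u$ in $K_i$ and $v$ in $K_j$ with $i<j$.
\end{itemize}
This relation is asymmetric, and Lemma~\ref{lem:real} realizes it in polynomial time with all weights equal to $(1,0)$. Let $D$ consist of the defences $(y,x,z)$ for which $y\rhd x$ and $x\rhd z$ are both main arcs, and let the input choices be those of $\C_D$.

These choices are nonempty. A menu of size at most three has an undominated member unless it is a cycle of length three. Such a cycle contains a conflict arc $u\rhd v$, because the main arcs form a bipartite graph, and then $v$ is chosen by (F2). Also by (F2), the input gives back the same set $D$, so (A) holds. It remains to show that (B) fails if and only if the formula is satisfiable.

Given a satisfying assignment, let $T$ consist of $s_1,\dots,s_n$ and one true occurrence from each clause. Every member of $T$ is dominated in $T$, and all arcs within $T$ are main arcs. So $\C_D(T)=\emptyset$.

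Conversely, let $\C_D(T)=\emptyset$ with $T\subseteq X$, and take a cycle as in (F3). Conflict arcs increase the clause index, so they cannot make up the whole cycle. If the cycle uses one, then some conflict arc $u\rhd v$, with $v$ in $K_j$, is followed by the main arc $v\rhd s_{j+1}$. Since $u$ is not in $K_j$, the triple $(u,v,s_{j+1})$ is a defence outside $D$. This contradicts that $u$ $D$-covers $v$.

So the cycle uses only main arcs. It therefore passes through every $s_j$ and through exactly one occurrence from each clause. Suppose two of these occurrences, $u$ in $K_i$ and $v$ in $K_j$ with $i<j$, are complementary. Then $(s_i,u,v)$ is a defence outside $D$, contradicting that $s_i$ $D$-covers $u$. Hence the occurrences on the cycle can all be made true, and the formula is satisfiable.
\end{proof}

\end{document}
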